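\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cM}{\mathcal{M}^1}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathscr{R}}
\newcommand{\Se}{\mathscr{S}_e}
\newcommand{\Rnorm}[1]{\|#1\|_{\mathscr{R}}}
\newcommand{\Rone}[1]{\overline{R}_1(#1)}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

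\title{The representational cost of shallow neural networks\\
with Rectified Power Unit activation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Abdeljawad and Grohs that expresses
the representational cost of a function through the Radon transform, for
shallow networks with activation $[t]_+^p$ and odd $p$. The proof consists of
one Fourier computation, one weak$^*$ limit and one separation argument, and it
works in every dimension. For $p\geq3$ the original statement needs three
corrections. We show by examples that each of them is necessary.
\end{abstract}

\section{Introduction}

The classical approximation theory of neural networks measures a network by its
number of neurons. When the width is unrestricted, a more informative measure
is the size of the weights. The least size with which a given function can be
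approximated is called its \emph{representational cost}, and one would like to
compute it from the function alone \cite{AG,OWSS,SESS}.

We consider shallow networks on $\Rd$ of the form
\[
\sum_{i=1}^k a_i\,[\scal{w_i}{x}-b_i]_+^p+P(x).
\]
Here $[t]_+^p=\max(0,t)^p$ is the \emph{Rectified Power Unit} (RePU) of odd
order $p$, and $P$ is a polynomial of degree at most $p$ that carries no cost.
For the ReLU, that is for $p=1$, Ongie, Willett, Soudry and Srebro \cite{OWSS}
showed that the cost is given by a functional defined through the Radon
transform $\cR$, the \emph{$\cR$-norm}. The main theorem of Abdeljawad and
Grohs \cite[Theorem~5.7]{AG} is the extension to odd $p$ in odd dimension $d$.
That theorem is the subject of this paper.

\subsection{Contributions}

We prove that the cost equals the $\cR$-norm for every function
$f:\Rd\to\R$, every odd $p$ and every $d$, odd or even
(Theorem~\ref{thm:main}).

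The $p$-th power of the $\cR$-norm is the supremum of $\scal{f}{T\phi}$ over
even test functions $\phi(w,b)$ with $|\phi|\le1$, where $T$ is a filtered dual
Radon transform. The proof rests on the fact that $T$ inverts the operation of
testing against neurons,
\[
u\longmapsto \phi(w,b)=\int_{\Rd}[\scal wx-b]_+^p\,u(x)\,dx .
\]
One half of this fact says that a neuron has $\cR$-norm at most one. A weak$^*$
limit then bounds the $\cR$-norm by the cost. The other half turns any
functional that separates $f$ from the networks of a given cost, once it is
mollified, into a test function for the $\cR$-norm. This is the opposite bound.

The proofs in \cite{AG,OWSS} go through the following steps, none of which is
needed here.
\begin{enumerate}[(1)]
\item They construct a measure from $f$, compute a power of the Laplacian of
the resulting network in the sense of distributions, recover $f$ by a Liouville
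theorem, and discretize the measure. Separation replaces all of this, since it
yields the approximating finite networks directly.
\item They pass to infinite width by a tightness argument and Prokhorov's
theorem. We make all biases nonnegative. The value of a neuron at a point is
then a compactly supported function of its parameters, and weak$^*$ convergence
suffices.
\item They reduce to even measures and prove that these are unique. For us
uniqueness is a corollary.
\item They quote Solmon's theorem \cite{Solmon} on the asymptotics and the
inversion of the dual Radon transform. We need only the integrability of
$(1+\|x\|)^pT\phi$, which we prove in one paragraph.
\end{enumerate}
No theorem about the Radon transform or about networks is assumed. Beyond
calculus and integration theory, we use Fourier inversion, the Hausdorff--Young
inequality, and the textbook duality facts listed in
Section~\ref{sec:measures}.

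For $p=1$ our theorem contains the statement of \cite{AG} as it stands. For
$p\ge3$ that statement, read literally, is false, and we prove its corrected
form. The corrections concern a factor $p!$, the polynomial unit, and the
position of the exponent $1/p$ in the cost. They are listed in
Remark~\ref{rem:corr}, and none of them adds a hypothesis on $f$.

\subsection{Related work}

Savarese et al.\ \cite{SESS} studied the cost of univariate functions for ReLU
networks. Ongie et al.\ \cite{OWSS} introduced the $\cR$-norm, and their paper
and \cite{AG} are the closest to ours. For $p=1$, the formula for a single
neuron in Lemma~\ref{lem:inverse}(a) appears in \cite[Example~1]{OWSS}, where
it is deduced from Solmon's theorem. Our Lemma~\ref{lem:decay} is a weak,
integrated form of the decay estimates of Solmon \cite{Solmon} and of Madych
and Solmon \cite{MS}.

Parhi and Nowak \cite{PN} treated higher powers, with the full space of
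polynomials as null space, by constructing a native Banach space and a right
inverse of a Radon-domain operator. This approach was developed further by
Bartolucci et al.\ \cite{BDRV} and Neumayer and Unser \cite{NU} with Lizorkin
distributions, and by Unser \cite{Unser} with Banach spaces adapted to the
Radon transform. The link between higher powers and Radon-domain total
variation is therefore known, and our contribution is the proof. Siegel and Xu
\cite{SX} used the representation of \cite{PN} to compare these seminorms with
variation norms on bounded domains. Domingo-Enrich and Mroueh \cite{DM} obtained
ReLU representations on bounded open sets, where no Liouville theorem is
available. More recently, Ongie and Parhi \cite{OP} placed the ReLU case in a
general theory of representation costs. Dus \cite{Dus} avoided Lizorkin spaces
under a decay assumption that excludes targets of polynomial growth.

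The general devices that we combine are familiar. The Hahn--Banach theorem was
applied to the density of networks by Cybenko \cite{Cybenko}, and to variation
norms by K\r{u}rkov\'a, Savick\'y and Hlav\'a\v{c}kov\'a \cite{KSH}.
Mollification within a translation invariant class of networks occurs in Leshno
et al.\ \cite{LLPS}. Nonnegative biases together with a polynomial term are
used by Klusowski and Barron \cite{KB}, and polynomial corrections of the
neuron are used in \cite{NU,PN}. For the passage from finite networks to
measures by compactness, see \cite{SX}.

\subsection{Organization of the paper}

Section~\ref{sec:nets} defines the networks and their cost.
Section~\ref{sec:radon} fixes the notation for measures and for the Radon
transform. Section~\ref{sec:main} states the main result and compares it with
\cite{AG}. The complete proof is in Appendix~\ref{app:proof}.
Appendix~\ref{app:examples} contains the examples that force the corrections.

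\section{RePU neural networks of unbounded width}\label{sec:nets}

Throughout, $d\ge1$ is an integer and $p\geq1$ is an odd integer. Let $\cP$ be
the space of real polynomials on $\Rd$ of degree at most $p$, and put
\[
Z=\Sph\times\R,\qquad Z_+=\Sph\times[0,\infty),\qquad
\sigma_z(x)=[\scal wx-b]_+^p\quad\text{for }z=(w,b)\in Z .
\]
A \emph{finite network} is a function
\begin{equation}\label{eq:net}
g=\sum_{i=1}^k a_i\sigma_{z_i}+P,\qquad
k\in\mathbb N,\quad a_i\in\R,\quad z_i\in Z,\quad P\in\cP .
\end{equation}
The representational cost of $f:\Rd\to\R$ is
\begin{equation}\label{eq:cost}
\Rone f=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\Big(\sum_i|a_i|\Big)^{1/p}:\
|g(x)-f(x)|\le\varepsilon\ \text{ for }\|x\|\le1/\varepsilon,\quad g(0)=f(0)\Big\},
\end{equation}
where the infimum runs over all expressions \eqref{eq:net}. The infimum does
not decrease as $\varepsilon\downarrow0$, so the limit exists in $[0,\infty]$.

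Since $p$ is odd,
\begin{equation}\label{eq:flip}
\sigma_z-\sigma_{-z}=(\scal w\cdot-b)^p\in\cP .
\end{equation}
By changing $P$ we can therefore move every $z_i$ in \eqref{eq:net} to $Z_+$
without changing the $a_i$. The advantage is that
\begin{equation}\label{eq:half}
0\le\sigma_z(x)\le\|x\|^p\quad\text{for }z\in Z_+,
\qquad\text{and}\qquad \sigma_z(x)=0\quad\text{for }b\ge\|x\| .
\end{equation}
For a finite signed measure $\nu$ on $Z_+$ we may thus define the
\emph{infinite width network}
\[
H_\nu(x)=\int_{Z_+}\sigma_z(x)\,d\nu(z).
\]
Every finite network equals $H_\nu+P$ for some $P\in\cP$ and some $\nu$ of
total variation at most $\sum_i|a_i|$.

\section{Measures and the Radon transform}\label{sec:radon}

\subsection{Measures}\label{sec:measures}

For $X=Z$ or $X=Z_+$, let $\cM(X)$ be the space of finite signed Borel measures
on $X$, with the total variation norm $\|\nu\|$. We use two standard facts
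\cite{Rudin1,Rudin2}.
\begin{itemize}
\item (Riesz, Banach--Alaoglu.) The space $\cM(X)$ is the dual of the separable
space $C_0(X)$. Hence a bounded sequence $(\nu_n)$ has a weak$^*$ convergent
subsequence, and the limit has norm at most $\limsup\|\nu_n\|$.
\item (Riesz, Hahn--Banach.) Give $C(\Rd)$ the topology of uniform convergence
on compact sets. If $f\in C(\Rd)$ is not in the closure of a nonempty convex
set $\cK\subset C(\Rd)$, then there is a compactly supported finite signed
measure $\lambda$ with $\sup_{g\in\cK}\int g\,d\lambda<\int f\,d\lambda$.
\end{itemize}
A function or measure on $Z$ is \emph{even} if it is invariant under
$z\mapsto-z$. The \emph{even part} $\nu^+$ of a measure $\nu$ is the average of
$\nu$ and its reflection. We write $\Se$ for the space of real even Schwartz
functions on $Z$. These are the smooth even functions whose derivatives of all
orders $\geq 0$ in $(w,b)$ decay faster than every power of $|b|$, uniformly in
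$w$.

\subsection{The Radon transform and the filtered dual transform}

We write $\scal fu=\int_{\Rd}fu\,dx$ and
$\widehat u(\xi)=\int_{\Rd} u(x)e^{-i\scal\xi x}dx$. For a function on $Z$, the
hat denotes the Fourier transform in $b$. The Radon transform and its dual are
\[
\cR u(w,b)=\int_{\scal wx=b}u,\qquad
\cR^*\phi(x)=\int_{\Sph}\phi(w,\scal wx)\,dw ,
\]
both with respect to surface measure, which is counting measure if $d=1$.

Let $u\in L^1(\Rd)$ and $w\in\Sph$. By Fubini's theorem,
$\cR u(w,\cdot)\in L^1(\R)$ and
\begin{equation}\label{eq:ridge}
\int_{\Rd}h(\scal wx)\,u(x)\,dx=\int_\R h(t)\,\cR u(w,t)\,dt
\end{equation}
whenever the left side converges absolutely. The choice $h(t)=e^{-i\tau t}$
gives the slice formula
\begin{equation}\label{eq:slice}
\widehat{\cR u}(w,\tau)=\widehat u(\tau w).
\end{equation}
In particular $\cR u$ determines $u$. If $u\in C_c^\infty(\Rd)$, then $\cR u$
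has compact support, and Fourier inversion in \eqref{eq:slice} shows that it is
smooth on $Z$.

For $\phi\in\Se$ we define
\begin{equation}\label{eq:T}
T\phi=(-1)^{(p+1)/2}\,\frac{\gamma_d}{p!}\,(-\Delta)^{(d+p)/2}\cR^*\phi,
\qquad \gamma_d=\frac1{2(2\pi)^{d-1}} .
\end{equation}
Here $(-\Delta)^{(d+p)/2}$ is the Fourier multiplier $\|\xi\|^{d+p}$, which is
a differential operator when $d$ is odd. The function $\widehat\phi$ is again
even and Schwartz. Fourier inversion in $b$ and polar coordinates therefore give
\[
\cR^*\phi(x)
=\frac1\pi\int_{\Sph}\int_0^\infty\widehat\phi(w,\tau)e^{i\tau\scal wx}\,d\tau\,dw
=\frac1\pi\int_{\Rd}\|\xi\|^{1-d}\,
\widehat\phi\Big(\frac\xi{\|\xi\|},\|\xi\|\Big)e^{i\scal\xi x}\,d\xi .
\]
Since $\gamma_d/\pi=(2\pi)^{-d}$, it follows that
\begin{equation}\label{eq:symbol}
T\phi(x)=\frac1{(2\pi)^d}\int_{\Rd}m(\xi)e^{i\scal\xi x}\,d\xi,
\qquad\text{where}\quad
m(\tau w)=\frac{(i\tau)^{p+1}}{p!}\,\widehat\phi(w,\tau).
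\end{equation}
By evenness the last formula holds for all real $\tau$. The function $m$ is
continuous and integrable.

\section{Bounded norm networks in any dimension}\label{sec:main}

The next two definitions follow \cite[Definitions 5.4 and 5.6]{AG}.

\begin{definition}
For an integer $\kappa\ge0$, a function $f$ is \emph{$\kappa$-order Lipschitz},
written $f\in\Lip^\kappa(\Rd)$, if $f\in C^\kappa(\Rd)$ and all its partial
derivatives of order $\kappa$ are Lipschitz.\footnote{The wording in \cite{AG}
mentions one derivative of order $\kappa$. The Lipschitz constant defined there,
and the growth bound used there, involve all of them.}
\end{definition}

By Taylor's formula such a function is $O((1+\|x\|)^{\kappa+1})$. For
$\kappa<p$, the integrals in the next definition therefore converge absolutely,
by Lemma~\ref{lem:decay}.

\begin{definition}\label{def:Rnorm}
If $f\in\Lip^\kappa(\Rd)$ for some $\kappa<p$, its \emph{$\cR$-norm} is
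\[
\Rnorm f=\Big(\sup\big\{\scal f{T\phi}:\ \phi\in\Se,\ \|\phi\|_\infty\le1\big\}\Big)^{1/p}.
\]
For every other $f$ we set $\Rnorm f=\infty$.
\end{definition}

The sign in \eqref{eq:T} does not affect the supremum, so this is the
$\cR$-norm of \cite{AG}. We can now state the main result. It is proved in
Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $d\geq1$ and let $p$ be odd. For every function $f:\Rd\to\R$,
\begin{equation}\label{eq:main}
\Rone f=\Rnorm f
=\min\big\{\|\nu\|^{1/p}:\ \nu\in\cM(Z_+),\ f-H_\nu\in\cP\big\},
\end{equation}
where $\min\emptyset=\infty$. In particular, $\Rone f$ is finite if and only if
$f$ is $\kappa$-order Lipschitz for some $\kappa<p$ and $\Rnorm f$ is finite.
In that case one can take $\kappa=p-1$.
\end{theorem}

In \cite[(2.6)]{AG}, infinite width networks are written in the weighted form
\[
\mathtt H^p_\mu(x)=\int_Z\frac{\sigma_z(x)-\sigma_z(0)}{\psi(b)}\,d\mu(z),
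\qquad\psi(b)=1+|b|^{p-1},\quad\mu\in\cM(Z),
\]
and are assigned the cost $\|\mu/\psi\|^{1/p}$. The theorem describes these
representations as well, including their uniqueness.

\begin{corollary}\label{cor:unique}
Let $\Rnorm f<\infty$.
\begin{enumerate}[(a)]
\item All $\nu\in\cM(Z_+)$ with $f-H_\nu\in\cP$ have the same even part
$\nu_f\in\cM(Z)$, and $\|\nu_f\|=\Rnorm f^p$.
\item For $\mu\in\cM(Z)$, we have $f-\mathtt H^p_\mu\in\cP$ if and only if
$\mu^+=\psi\nu_f$. Hence such $\mu$ exist if and only if
$\int\psi\,d|\nu_f|<\infty$. In that case exactly one of them is even, and it
attains the least cost, which is $\Rnorm f$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:corr}
Theorem~\ref{thm:main} corrects \cite[Theorem~5.7]{AG} in three places. None of
them changes anything for $p=1$, and each is necessary for $p\geq3$ by
Proposition~\ref{prop:examples}.
\begin{enumerate}[(i)]
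\item The identity is printed there as $(p!)^{1/p}\Rone f=\Rnorm f$. This is
the correct constant if the factor $1/p!$ is dropped from \eqref{eq:T}, as
happens in the proof given there. With the factor retained, the constant is
$1$, in agreement with \cite[Proposition~5.3]{AG}.
\item The free unit is written there as $\sum_{k=1}^p\scal{v_k}{x^k}+c$ with
$v_k\in\Rd$. It must also contain the mixed monomials.
\item The cost of a finite network is introduced there as $\sum_i|a_i|^{1/p}$.
In the limit it is then identified with $\|\mu/\psi\|^{1/p}$
\cite[(5.2)]{AG}, and the proof works with the latter quantity. For finite
networks that quantity is $(\sum_i|a_i|)^{1/p}$, which we use in
\eqref{eq:cost}.
\end{enumerate}
\end{remark}

\appendix
\part*{Appendix}

\section{Characterization of the cost}\label{app:proof}

\subsection{Testing against neurons}

We first show that $T\phi$ can be integrated against functions of growth
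$\|x\|^p$. The Hausdorff--Young inequality states that the Fourier transform
maps $L^q(\Rd)$ boundedly into $L^{q'}(\Rd)$ when $1\le q\le2$ and
$1/q+1/q'=1$.

\begin{lemma}\label{lem:decay}
If $\phi\in\Se$, then $(1+\|x\|)^p\,T\phi\in L^1(\Rd)$, and for every $w\in\Sph$
\begin{equation}\label{eq:RT}
\cR(T\phi)(w,\cdot)=\frac1{p!}\,\partial_b^{p+1}\phi(w,\cdot)
\qquad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
Let $q=1+1/d$, so that $q'=d+1$. The function $m$ in \eqref{eq:symbol} is a
constant multiple of $\|\xi\|^{p+1}\widehat\phi(\xi/\|\xi\|,\|\xi\|)$. It is
smooth away from the origin, and it decays rapidly at infinity together with
all its derivatives. By the chain rule,
\[
|\partial^\alpha m(\xi)|\le C_\alpha\|\xi\|^{p+1-|\alpha|}
\qquad\text{for }0<\|\xi\|\le1 .
\]
Let $|\alpha|\le d+p$. The exponent is then at least $1-d$, and $(d-1)q<d$, so
$\partial^\alpha m\in L^1\cap L^q$. Integration by parts over
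$\{\|\xi\|>\delta\}$, with $\delta\to0$, shows that the inverse Fourier
transform of $\partial^\alpha m$ is $(-ix)^\alpha T\phi$. Indeed, the boundary
terms involve derivatives of order less than $d+p$, so they are
$O(\delta^{d-1}\delta^{2-d})=O(\delta)$. The Hausdorff--Young inequality now
gives $(1+\|x\|)^{d+p}\,T\phi\in L^{q'}$. Since $(1+\|x\|)^{-d}\in L^q$,
H\"older's inequality proves the first claim.

In particular $T\phi\in L^1$, and $\widehat{T\phi}=m$ everywhere by Fourier
inversion and continuity. By \eqref{eq:slice} and \eqref{eq:symbol}, the two
sides of \eqref{eq:RT} have the same Fourier transform.
\end{proof}

The next lemma says that $T$ and testing against neurons are inverse to each
other.

\begin{lemma}\label{lem:inverse}
\leavevmode
\begin{enumerate}[(a)]
\item If $\phi\in\Se$, then $\scal{\sigma_z}{T\phi}=\phi(z)$ for all $z\in Z$,
and $\scal P{T\phi}=0$ for all $P\in\cP$.
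\item Let $u\in C_c^\infty(\Rd)$ be real, with $\scal Pu=0$ for all $P\in\cP$.
Then $\phi(z)=\scal{\sigma_z}u$ belongs to $\Se$, and $T\phi=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p$ is odd, integration by parts gives, for every Schwartz function $v$
on $\R$,
\begin{equation}\label{eq:taylor}
\int_0^\infty t^p\,v^{(p+1)}(b+t)\,dt=p!\,v(b).
\end{equation}

(a) Let $h$ be continuous and $O((1+|t|)^p)$. By \eqref{eq:ridge} and
Lemma~\ref{lem:decay},
\[
\int_{\Rd}h(\scal wx)\,T\phi(x)\,dx
=\frac1{p!}\int_\R h(t)\,\partial_t^{p+1}\phi(w,t)\,dt .
\]
For $h(t)=[t-b]_+^p$ the right side is $\phi(w,b)$, by \eqref{eq:taylor}. For
$h(t)=t^k$ with $0\le k\le p$ it is zero, and by polarization the powers
$\scal w\cdot^k$ span $\cP$.

(b) By \eqref{eq:ridge}, $\phi(w,b)=\int_0^\infty t^p\,\cR u(w,b+t)\,dt$. As
$\cR u\in C_c^\infty(Z)$, the function $\phi$ is smooth and vanishes for large
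positive $b$. It is even by \eqref{eq:flip}. Hence it has compact support and
lies in $\Se$. By \eqref{eq:taylor}, $\partial_b^{p+1}\phi=p!\,\cR u$. Thus
$\cR(T\phi)=\cR u$ by \eqref{eq:RT}, and so $T\phi=u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Step 1: if $f=H_\nu+P$ with $\nu\in\cM(Z_+)$ and $P\in\cP$, then
$f\in\Lip^{p-1}(\Rd)$ and $\Rnorm f^p\le\|\nu\|$.}

The derivatives of $\sigma_z$ of order at most $p-1$ are continuous, and they
are locally bounded uniformly in $z\in Z_+$. Those of order $p-1$ have the form
$p!\,w^\alpha[\scal wx-b]_+$ and are $p!$-Lipschitz. Differentiation under the
integral sign therefore gives $f\in\Lip^{p-1}(\Rd)$. Fubini's theorem applies
by \eqref{eq:half} and Lemma~\ref{lem:decay}, and Lemma~\ref{lem:inverse}(a)
yields
\begin{equation}\label{eq:pairing}
\scal f{T\phi}=\int_{Z_+}\phi\,d\nu\le\|\phi\|_\infty\|\nu\|
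\qquad\text{for all }\phi\in\Se .
\end{equation}

\emph{Step 2: if $\Rone f<\infty$, then $f-H_\nu\in\cP$ for some
$\nu\in\cM(Z_+)$ with $\|\nu\|\le\Rone f^p$.}

By \eqref{eq:cost} and \eqref{eq:flip}, there are finite networks
$H_{\nu_n}+P_n$ that converge pointwise to $f$ and satisfy
$\|\nu_n\|\le\Rone f^p+1/n$. Along a subsequence, $\nu_n\to\nu$ weak$^*$ in
$\cM(Z_+)$, with $\|\nu\|\le\Rone f^p$. For fixed $x$, the function
$z\mapsto\sigma_z(x)$ is continuous and has compact support in $Z_+$, by
\eqref{eq:half}. Hence $H_{\nu_n}\to H_\nu$ pointwise, and so $P_n\to f-H_\nu$
pointwise. The space $\cP$ is finite dimensional, so it contains this limit.

\medskip
\emph{Step 3: if $\Rnorm f^p<r<\infty$, then $\Rone f^p\le r$.}

The function $f$ is continuous by Definition~\ref{def:Rnorm}. Let $\cK$ be the
set of finite networks \eqref{eq:net} with $\sum_i|a_i|\le r$. This set is
convex and invariant under translations of $\Rd$. It contains $\cP$ and all the
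functions $\pm r\sigma_z$.

Suppose that $f$ is not in the closure of $\cK$ in $C(\Rd)$. Then a compactly
supported measure $\lambda$ separates $f$ from $\cK$. Since $0\in\cK$, we can
multiply $\lambda$ by a positive number so that
\[
\int g\,d\lambda\le r<\int f\,d\lambda\qquad\text{for all }g\in\cK .
\]
Let $\rho\in C_c^\infty(\Rd)$ be a probability density, and put
$u=\rho*\lambda\in C_c^\infty(\Rd)$. For continuous $h$,
\[
\scal hu=\int\rho(y)\int h(x+y)\,d\lambda(x)\,dy .
\]
By translation invariance, $\scal gu\le r$ for all $g\in\cK$. By continuity of
$f$, we have $\scal fu>r$ if $\rho$ is supported close enough to the origin.
The first inequality, applied to the linear space $\cP$, shows that $\scal Pu=0$
for all $P\in\cP$. Applied to $\pm r\sigma_z$, it shows that
$\phi(z)=\scal{\sigma_z}u$ satisfies $\|\phi\|_\infty\le1$.
Lemma~\ref{lem:inverse}(b) now gives the contradiction
\[
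r<\scal fu=\scal f{T\phi}\le\Rnorm f^p<r .
\]

So for each $\varepsilon>0$ there is $g\in\cK$ with $|g-f|\le\varepsilon/2$ on
the ball $\|x\|\le1/\varepsilon$. The network $g+f(0)-g(0)$ lies in $\cK$ and is
admissible in \eqref{eq:cost}. Hence $\Rone f^p\le r$.

\medskip
Step 3 shows that $\Rone f\le\Rnorm f$ for every $f$. If $\Rone f=\infty$, then
$\Rnorm f=\infty$, and the set in \eqref{eq:main} is empty by Step 1.
Otherwise, the measure from Step 2 satisfies
\[
\Rone f^p\le\Rnorm f^p\le\|\nu\|\le\Rone f^p ,
\]
and by Step 1 no admissible measure has smaller norm. This proves
\eqref{eq:main}. The remaining assertions follow from \eqref{eq:main} and
Step 1.
\end{proof}

\subsection{Proof of Corollary \ref{cor:unique}}

\begin{proof}
(a) In \eqref{eq:pairing} we may replace $\nu$ by $\nu^+$, because $\phi$ is
even. The even measures form the dual of the space of even functions in
$C_0(Z)$, and $\Se$ is dense in that space. So \eqref{eq:pairing} determines
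$\nu^+$ and gives $\|\nu^+\|=\Rnorm f^p$.

(b) For $b\ge0$ we have $\sigma_z(0)=0$. For $b<0$, the difference
\[
\sigma_z-\sigma_z(0)-\sigma_{-z}=(\scal w\cdot-b)^p-(-b)^p
\]
is a polynomial with coefficients $O(\psi(b))$. Hence
$\mathtt H^p_\mu-H_\eta\in\cP$, where $\eta\in\cM(Z_+)$ is obtained from
$\mu/\psi$ by reflecting its part on $\{b<0\}$. We have $\eta^+=\mu^+/\psi$.
Applying (a) to $f-\mathtt H^p_\mu$ gives
\[
\Rnorm{f-\mathtt H^p_\mu}^p=\|\nu_f-\mu^+/\psi\| .
\]
By Theorem~\ref{thm:main} the $\cR$-norm vanishes exactly on $\cP$, which
proves the equivalence. The statement about the least cost follows from
$\|\mu/\psi\|\ge\|\mu^+/\psi\|=\|\nu_f\|$.
\end{proof}

\section{Necessity of the corrections}\label{app:examples}

This appendix is not used in the proof of the theorem. Parts (i)--(iii) below
correspond to the three items of Remark~\ref{rem:corr}. Part (iv) explains why
\eqref{eq:main} is stated with $H_\nu$ rather than $\mathtt H^p_\mu$.

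\begin{proposition}\label{prop:examples}
Let $p\ge3$ be odd.
\begin{enumerate}[(i)]
\item The function $f(x)=[x_1]_+^p$ has $\cR$-norm $1$ and cost $1$. Its cost
is still $1$ if \eqref{eq:cost} is modified as in (ii), as in (iii), or in both
ways.
\item Let $d\ge2$ and $f(x)=x_1^{p-1}x_2$. Then $\Rnorm f=0$. If $P$ in
\eqref{eq:net} is restricted to the span of the pure powers $x_j^k$,
$0\le k\le p$, then the cost of $f$ is at least $p^{-1/p}$.
\item The function $f(x)=\int_0^1[x_1-b]_+^p\,db$ has $\cR$-norm $1$. If
$(\sum_i|a_i|)^{1/p}$ is replaced by $\sum_i|a_i|^{1/p}$ in \eqref{eq:cost},
then the cost of $f$ is infinite.
\item The function $f(x)=\sum_{n\ge1}n^{-2}[x_1-n]_+^p$ has finite $\cR$-norm,
but there is no $\mu\in\cM(Z)$ with $f-\mathtt H^p_\mu\in\cP$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each $f$ is given in the form $H_\nu+P$, so its $\cR$-norm can be read off from
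Corollary~\ref{cor:unique}(a).

(i) Theorem~\ref{thm:main} gives $\Rone f=1$. The modifications cannot lower
the cost, and a single neuron attains the value $1$.

(ii) Let $Dg$ be the mixed forward difference of $g$ at the origin, with $p-1$
unit steps in $x_1$ and one unit step in $x_2$. Then $D$ annihilates the pure
powers, and $Df=(p-1)!$. Moreover $|D\sigma_z|\le p!$, because
$\partial_1^{p-1}\sigma_z$ is $p!$-Lipschitz. So the restricted networks
satisfy $|Dg|\le p!\sum_i|a_i|$. Along any sequence of them that converges
pointwise to $f$, it follows that $\liminf\sum_i|a_i|\ge1/p$.

(iii) Suppose that networks $\sum_ia_{n,i}\sigma_{z_{n,i}}+P_n$ converge
pointwise to $f$, with $\sum_i|a_{n,i}|^{1/p}\le C$. We may take
$z_{n,i}\in Z_+$. Order the terms by decreasing $|a_{n,i}|$ and pad with zero
terms. Then $|a_{n,i}|\le(C/i)^p$, and this bound is summable in $i$. Pass to a
diagonal subsequence along which, for each $i$, the weight $a_{n,i}$ converges
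and $z_{n,i}$ either converges in $Z_+$ or has bias tending to infinity. In the
second case $\sigma_{z_{n,i}}\to0$ pointwise. By \eqref{eq:half} and dominated
convergence, the sums converge pointwise to $H_\nu$ for a purely atomic measure
$\nu$. As in Step 2, $f-H_\nu\in\cP$, so $\nu_f=\nu^+$ is purely atomic. But
$\nu_f$ is the even part of Lebesgue measure on $\{e_1\}\times[0,1]$, which is
nonzero and has no atoms. This is a contradiction.

(iv) Here $\int\psi\,d|\nu_f|=\sum_{n\ge1}n^{-2}(1+n^{p-1})=\infty$, and
Corollary~\ref{cor:unique}(b) applies.
\end{proof}

\end{document}
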